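\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\dist}{dist}

\title{Last-Iterate Nonconvergence of Kullback--Leibler Mirror-Prox\\
in Strongly Monotone Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the last iterate of KL Mirror-Prox for static mean field games with
Lipschitz, strongly Lasry--Lions monotone costs. On a finite mesh it is known
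to converge, with bounds that deteriorate under refinement. We show that this
deterioration is real. For every $\theta\in(0,1)$ we construct a pairwise cost
on $[0,1]$, with antisymmetric part of class $C^{1,\theta}$, for which the last
iterate does not converge, for any step size in the usual admissible range and
any initial density bounded above and away from zero. At least $c\log K$ of
the first $K$ iterates are at Wasserstein distance at least $1/3$ from the
equilibrium, and this order is the largest possible. On every fine dyadic mesh
of size $h$, such an iterate still occurs after $h^{-1-\theta}$ steps. Hence
the exponent $2$ in the bound $O(h^{-2}\log(1/h))$ of Bayraktar, Ekren, Vy, and
Zhang for Dirac equilibria cannot be lowered. The regularity of the example is
optimal: for pairwise costs in the same class with $C^{1,1}$ antisymmetric
part, we prove that from the same initializations the last iterate converges at
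a polynomial rate that does not depend on the mesh.
\end{abstract}

\section{Introduction}

In a static mean field game (MFG), an agent who chooses a state $x$ in a
compact set $\Omega\subset\mathbb R^d$ pays $J(\mu,x)$, where
$\mu\in\cP(\Omega)$ is the distribution of the population. A measure $\mu^*$ is
a mean field equilibrium (MFE) if it solves the variational inequality
\begin{equation}\label{eq:VI}
 \langle J(\mu^*,\cdot),\eta-\mu^*\rangle\ge0
 \qquad\forall\eta\in\cP(\Omega).
\end{equation}
Bayraktar, Ekren, Vy, and Zhang \cite{BEVZ} solve \eqref{eq:VI} by the KL
Mirror-Prox method, an entropic form of the extragradient and Mirror-Prox
schemes \cite{Kor,Nem}. Given a step size $\lambda>0$ and an initialization
$\mu_0$, it generates the probability measures
\begin{equation}\label{eq:MP}
 \nu_k(dx)\propto e^{-\lambda J(\mu_k,x)}\mu_k(dx),
 \qquad
 \mu_{k+1}(dx)\propto e^{-\lambda J(\nu_k,x)}\mu_k(dx).
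\end{equation}

For Lipschitz costs that are strongly monotone with respect to $W_1$, they
obtain two kinds of estimates on a mesh of size $h$. With uniform
initialization, the bounds for the best and the averaged iterate depend on the
mesh only through $\log(1/h)$. The bound for the last iterate contains negative
powers of $h$. Even if the equilibrium is a Dirac mass, it guarantees a fixed
accuracy only after $O(h^{-2}\log(1/h))$ iterations. The authors describe their
last-iterate complexity as possibly conservative. This raises the question of
whether the last iterate admits a mesh-independent bound and, more basically,
whether it converges when \eqref{eq:MP} is run on $\Omega$ itself.

Strong monotonicity suggests a positive answer, since it makes
$\KL(\mu^*\|\mu_k)$ a strict Lyapunov function whenever this quantity is
finite. However, it is infinite when $\mu^*$ is singular with respect to
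$\mu_0$. We show that the answer is negative. For pairwise costs
\[
 J(\mu,x)=V(x)+\int_\Omega\bigl(S(x,y)+A(x,y)\bigr)\,\mu(dy),
\]
with $S$ symmetric and $A$ antisymmetric, we also find the regularity of $A$ at
which the answer changes.

\paragraph{Contributions.}
All results concern Lipschitz, strongly monotone costs and the step sizes
allowed in \cite{BEVZ}. In this summary, $\Omega=[0,1]$ and the initialization
has a density, bounded above and away from zero, with respect to Lebesgue
measure or to the uniform measure on a dyadic mesh.

Our first contribution is a counterexample (Theorem~\ref{thm:main}). For each
$\theta\in(0,1)$ there is one pairwise cost, with $A\in C^{1,\theta}$ and
equilibrium $\delta_0$, for which almost the whole population returns to
$[3/8,3/4]$ infinitely often. The same cost works for every admissible step
size and every Lebesgue initial density as above. Among the first $K$ iterates,
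at least $c\log K$ are at distance at least $1/3$ from $\delta_0$. No cost in
the class produces more than $C\log K$ such iterates
(Proposition~\ref{prop:sum}).

Our second contribution is a lower bound on meshes
(Corollary~\ref{cor:mesh}). For the same cost and every small dyadic $h$, the
last iterate at distance at least $1/3$ from the equilibrium has an index
between $h^{-1-\theta}$ and $Ch^{-2}\log(1/h)$. The upper bound is that of
\cite[Theorem~4.1]{BEVZ}, so its exponent $2$ cannot be replaced by any smaller
number.

Our third contribution is a complementary convergence theorem
(Theorem~\ref{thm:sector}). If a pairwise cost satisfies a sector condition
with constant $a$, then
\[
 W_1(\mu_K,\mu^*)^2\le C\,\frac{\log(K+2)}{(K+2)^{1/(1+a^2)}}.
\]
On a mesh the same bound holds for the mesh equilibrium, with $C$ independent
of $h$. The condition holds for some $a$ whenever $A\in C^{1,1}$, and it holds
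with $a=0$ when $A=0$. Thus $C^{1,1}$ regularity of $A$ forces convergence,
while $C^{1,\theta}$ regularity does not for any $\theta<1$.

The strong monotonicity constant of the example is small and depends on
$\theta$. We do not determine the exact order of the worst-case time on a mesh
beyond its exponent, and we do not know whether the exponent $1/(1+a^2)$ is
optimal.

\subsection{Related Work}

\paragraph{Mirror methods in monotone MFGs.}
The closest work is \cite{BEVZ}, whose one-step estimate we use throughout. Its
extension to dynamic games \cite{BEVZ2} gives rates for averaged iterates. For
games with finitely many states and actions, last-iterate convergence is known
for continuous-time online mirror descent \cite{Per} and for a KL
proximal-point method \cite{IAA}. Guillou, Boursier, Durmus, Moulines, and
Ocello \cite{GBDMO} prove an $O(1/k)$ last-iterate rate for Mirror-Prox in
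strongly monotone finite games, with constants that depend on the game and on
the smallest positive equilibrium mass. In the static case, our example shows
that such constants cannot be uniform under mesh refinement, even when that
mass equals one.

\paragraph{Slow last iterates in zero-sum games.}
Cai et al.\ \cite{Cai} show that optimistic multiplicative weights has no
last-iterate rate that is uniform over zero-sum games of a fixed size; see also
\cite{Laz}. Their mechanism is that large cumulative costs are forgotten
slowly, and this idea also underlies our construction. Their lower bound uses a
family of games that are not strongly monotone and whose equilibria have
vanishing probabilities. Here a single strongly monotone game with a pure
equilibrium produces infinitely many excursions.

\paragraph{Entropic dynamics on measures.}
Oechssler and Riedel \cite{OR} showed that stability of the replicator dynamics
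in the weak topology is delicate on a continuum of strategies, and obtained a
positive result for doubly symmetric games. Chizat \cite{Chi} proved
$O(\log k/k)$ rates for entropic mirror descent in convex optimization over
measures, by comparing with a mollified minimizer. We use this device in
Proposition~\ref{prop:sum}. The proof of Theorem~\ref{thm:sector} adapts the
suffix-averaging argument of Shamir and Zhang \cite{SZ}, and its hypothesis is
the classical angle-boundedness of monotone operator theory \cite{BH}. The
nearest-neighbor part of our kernel is a Volterra lattice \cite{KvM} with
rapidly decreasing rates.

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} lists the assumptions and the results that we take
from \cite{BEVZ}. Section~\ref{sec:lower} presents the counterexample and the
lower bound on meshes. Section~\ref{sec:upper} contains the mesh-independent
upper bounds. The proofs are in the appendices.

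\paragraph{Notation.}
We write $\langle f,\xi\rangle=\int f\,d\xi$, and denote by $W_1$ the
$1$-Wasserstein distance, by $\KL$ the relative entropy, and by $D_\Omega$ the
diameter of $\Omega$. The class $C^{1,\theta}$ consists of functions with
$\theta$-H\"older gradient; its norm dominates the suprema of the function and
of its gradient. For $h=2^{-N}$, let $X_h=h\mathbb Z\cap[0,1]$ and let
$\mathfrak m_h$ be the uniform probability measure on $X_h$. Let
$\mathfrak m_0$ be Lebesgue measure on $[0,1]$. For $\kappa\ge1$ and for $h$
dyadic or zero, put
\[
 \cP_{h,\kappa}:=\{\mu\in\cP([0,1]):\
 \kappa^{-1}\mathfrak m_h\le\mu\le\kappa\,\mathfrak m_h\}.
\]
When a time interval has been specified, $\Delta g$ is the increment of $g$
over it.

\section{KL Mirror-Prox and Pairwise Costs}\label{sec:setting}

The following assumptions are those of the metric convergence theory in
\cite[Section~4]{BEVZ}.

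\begin{assumption}[Lipschitz continuity]\label{ass:lip}
There are $L_m,L_x>0$ such that
\[
 |J(\mu,x)-J(\nu,y)|\le L_mW_1(\mu,\nu)+L_x|x-y|
 \qquad\forall\mu,\nu\in\cP(\Omega),\quad\forall x,y\in\Omega.
\]
\end{assumption}

\begin{assumption}[Strong Lasry--Lions monotonicity]\label{ass:mono}
There is $\alpha>0$ such that
\[
 \langle J(\mu,\cdot)-J(\nu,\cdot),\mu-\nu\rangle\ge\alpha W_1(\mu,\nu)^2
 \qquad\forall\mu,\nu\in\cP(\Omega).
\]
\end{assumption}

Under these assumptions there is a unique MFE $\mu^*$. A step size $\lambda>0$
is \emph{admissible} if $\omega:=1-\lambda L_mD_\Omega>0$. For such $\lambda$,
\cite[Lemma~3.2]{BEVZ} implies that, whenever $\KL(\eta\|\mu_0)<\infty$,
\begin{equation}\label{eq:onestep}
 \lambda\langle J(\nu_k,\cdot),\nu_k-\eta\rangle+\omega\KL(\nu_k\|\mu_k)
 \le\KL(\eta\|\mu_k)-\KL(\eta\|\mu_{k+1}).
\end{equation}
Every iterate has a bounded density with respect to $\mu_0$ and can therefore
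be used as $\eta$.

Running \eqref{eq:MP} on a mesh amounts to choosing $\mu_0$ supported on it.
Let $\Omega=[0,1]$, let $\mu_0$ have full support on $X_h$, and let $\mu_h^*$ be
the MFE of the game restricted to $X_h$, with smallest positive mass $m_h^*$.
Put $\gamma_h=\frac14\min\{\lambda\alpha h^2/2,\omega\}$. By
\cite[Theorem~4.1]{BEVZ},
\begin{equation}\label{eq:known}
 W_1(\mu_k,\mu_h^*)^2\le\frac{8}{\gamma_h(k-k_{0,h})}
 \quad\text{for all }k>k_{0,h},
 \qquad
 k_{0,h}\le\left\lceil
 \frac{256\,\KL(\mu_h^*\|\mu_0)}{\gamma_h(m_h^*)^4}\right\rceil .
\end{equation}
Moreover, $W_1(\mu_h^*,\mu^*)\le\sqrt{L_xh/\alpha}$ by
\cite[Proposition~4.1]{BEVZ}.

A cost is \emph{pairwise} if
\begin{equation}\label{eq:pairwise}
 J(\mu,x)=V(x)+\int_\Omega\bigl(S(x,y)+A(x,y)\bigr)\,\mu(dy)
\end{equation}
for continuous $V$, $S$, $A$ with $S(x,y)=S(y,x)$ and $A(x,y)=-A(y,x)$. The
kernel $A$ does not contribute to the pairing in Assumption~\ref{ass:mono}. If
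$A=0$, the game is potential.

\section{Nonconvergence under Strong Lasry--Lions Monotonicity}\label{sec:lower}

Throughout this section, $\Omega=[0,1]$.

\begin{thm}\label{thm:main}
For every $\theta\in(0,1)$ there is a pairwise cost satisfying
Assumptions~\ref{ass:lip} and~\ref{ass:mono}, with
$A\in C^{1,\theta}([0,1]^2)$, whose MFE on $[0,1]$ and on every $X_h$ is
$\delta_0$, and which has the following property. For every admissible
$\lambda$ and every $\kappa\ge1$ there are $c,K_0,h_0>0$ such that:
\begin{enumerate}
\item If $\mu_0\in\cP_{0,\kappa}$, then for every $K\ge K_0$,
\[
 \#\{k\le K:\ W_1(\mu_k,\delta_0)\ge1/3\}\ge c\log K.
\]
In particular, $\mu_k$ does not converge weakly to the equilibrium.
\item If $h=2^{-N}\le h_0$ and $\mu_0\in\cP_{h,\kappa}$, then
$W_1(\mu_k,\delta_0)\ge1/3$ for some $k\ge h^{-1-\theta}$.
\end{enumerate}
Both statements also hold for the predictors $\nu_k$.
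\end{thm}

By Proposition~\ref{prop:sum}, a subsequence of the iterates in item~1 does
converge to $\delta_0$, so the full sequence has no limit. The failure is also
visible in the equilibrium gap. Indeed, \eqref{eq:VI} and
Assumption~\ref{ass:mono} give
$\langle J(\mu_k,\cdot),\mu_k-\delta_0\rangle\ge\alpha/9$ at each of the
exceptional iterates.

In the example, $m_h^*=1$ and $\KL(\delta_0\|\mu_0)\le\log(2\kappa/h)$.
Combining item~2 with \eqref{eq:known} gives the following.

\begin{corollary}\label{cor:mesh}
In the setting of item~2 of Theorem~\ref{thm:main},
\[
 h^{-1-\theta}\le\max\{k:\ W_1(\mu_k,\mu_h^*)\ge1/3\}\le Ch^{-2}\log(1/h),
\]
with $C$ independent of $h$. Consequently, for no $b<2$ do
Assumptions~\ref{ass:lip} and~\ref{ass:mono} imply a bound $O(h^{-b})$ on this
index, even for a fixed cost, a Dirac equilibrium, and uniform initialization.
\end{corollary}

\subsection{Construction of the cost}

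The cost is built on cells that accumulate at the origin. Cells with integer
indices, called \emph{rungs}, form a ladder: occupying a rung makes the next
larger rung cheaper. By itself the ladder need not lift the population, because
the larger rungs may react too early. We therefore add a sparse sequence of
\emph{timers}. A timer holds the population for a long time, during which it
makes the weights of the rungs up to its own scale extremely small. A small
positive cost then empties the timer onto the next smaller rung. From there the
population climbs one rung at a time, and it climbs too fast for the symmetric
kernel to stop it.

Fix $\theta\in(0,1)$ and put $\gamma=(3+\theta)/2<2$. Choose $\rho>1$ so close
to $1$ that
\begin{equation}\label{eq:rho}
 \gamma\rho^{-5}>1+\theta,
 \qquad
 \chi:=\rho^{-3/2}+\rho^{-1}-1>\rho^{-4}.
\end{equation}
The second inequality holds near $\rho=1$ because both sides equal $1$ there,
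with derivatives $-5/2$ and $-4$. Choose $\beta$, and define $\epsilon,M,q$, by
\[
 \gamma<\beta<\min\{2,\gamma\sqrt\rho\},\qquad
 \epsilon=\frac{\rho^{-1}-\rho^{-3/2}}2,\qquad
 M=\frac{\epsilon}{100},\qquad q=\frac{\epsilon M}{3}.
\]
Note that $q<\rho-1$. For a large number $\ell$ and $s\ge0$, set
\[
 \ell_s=\ell\rho^s,\qquad r_s=e^{-\gamma\ell_s},\qquad
 \sigma_s=e^{-\beta\ell_s},\qquad m_s=r_s/r_{s+1}.
\]
Let $x_s$ be the power of $2$ in
$(\frac1{16}e^{\ell-\ell_s},\frac18e^{\ell-\ell_s}]$, so that $x_0=1/8$.

The rungs have indices $j=0,1,2,\dots$. The timers have indices $p_n=n-3/2$,
where $n\in\mathcal N:=\{4,8,12,\dots\}$. Fix a smooth function
$f:\mathbb R\to[0,1]$ that is supported in $(3,6)$ and equals $1$ on
$[7/2,11/2]$. For each rung or timer $i$, put
\[
 Y_i=[4x_i,5x_i],\qquad B_i=[3x_i,6x_i],\qquad f_i(x)=f(x/x_i),
\]
and let $v_i=0$ for a rung and $v_i=r_i$ for a timer. Write
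$(g\wedge g')(x,y)=g(x)g'(y)-g'(x)g(y)$ and $\sigma_*=(16e^{-\ell})^\beta$. The
cost is \eqref{eq:pairwise} with
\begin{equation}\label{eq:cost}
\begin{aligned}
 V(x)&=\inf_i\bigl(v_i+\dist(x,Y_i)\bigr),\\
 S(x,y)&=\sigma_*\bigl(\min\{x,y\}^\beta-(\max\{x,y\}/3)^\beta\bigr)_+,\\
 A&=\sum_{j\ge0}r_j\,f_{j+1}\wedge f_j
 +M\sum_{n\in\mathcal N}\sum_{j=0}^{n-1}r_{p_n}m_j\,f_j\wedge f_{p_n}.
\end{aligned}
\end{equation}
Finally, let $O=[0,1]\setminus\bigcup_i[\frac72x_i,\frac{11}2x_i]$.

\begin{lemma}\label{lem:cost}
For all sufficiently large $\ell$, the following hold.
\begin{enumerate}
\item We have $x_{s+1/2}\le x_s/100$, $\|A\|_{C^{1,\theta}}\le1/100$, and
\begin{equation}\label{eq:small}
 \sum_{j\ge0}\Bigl(\frac{\sigma_j}{r_j}+\frac1{m_j}\Bigr)\le10^{-5}q,
 \qquad
 Mm_j\ge6+7\,\frac{r_{j-1}}{\sigma_{j-1}}\quad(j\ge1).
\end{equation}
\item Assumptions~\ref{ass:lip} and~\ref{ass:mono} hold with $L_m=1/50$,
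$L_x=2$, and $\alpha=\frac49\sigma_*\beta(2-\beta)$. The MFE on $[0,1]$ and on
every $X_h$ is $\delta_0$.
\item The function $J(\mu,\cdot)-V$ is $\frac1{50}$-Lipschitz, and
$|J(\mu,x)|\le2x$. On $B_i$ we have $V=v_i+\dist(\cdot,Y_i)$, and on $O$ we
have $J(\mu,x)\ge x/20$.
\item We have $S\ge\sigma_i$ on $B_i\times B_i$, and
$S(x,y)\le100\,\sigma_i\mathbf 1_{[x_i,15x_i]}(y)$ for $x\in Y_i$.
\end{enumerate}
\end{lemma}

We fix such an $\ell$. The cost now depends only on $\theta$.

\subsection{Reduction to occupation times}

Fix an admissible $\lambda$ and $\mu_0\in\cP_{h,\kappa}$, where $h$ is dyadic or
zero. In the rest of this section and in Appendix~\ref{app:lower}, the constants
$c,C$ depend only on $\theta,\kappa,\lambda$.

We interpolate the iteration in continuous time. Let $\nu^t=\nu_k$ for
$t\in[k\lambda,(k+1)\lambda)$, and put
\[
 \Phi_t=\int_0^tJ(\nu^s,\cdot)\,ds,\qquad
 Z_t=\int e^{-\Phi_t}d\mu_0,\qquad
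 \mu^t=Z_t^{-1}e^{-\Phi_t}\mu_0.
\]
Then $\mu^{k\lambda}=\mu_k$. Since $J$ is bounded,
\begin{equation}\label{eq:comparable}
 c\,\mu^t\le\nu^t\le C\mu^t.
\end{equation}
Define the \emph{occupation time} and the \emph{depth} of cell $i$ by
\[
 u_i(t)=\int_0^t\langle f_i,\nu^s\rangle\,ds,
 \qquad
 F_i(t)=-\log\int_{Y_i}e^{-\Phi_t}d\mu_0.
\]
The contribution of $A$ to $\Phi_t$ is $\sum_i\phi_i(t)f_i$, where
\begin{equation}\label{eq:phi}
 \phi_j=r_{j-1}u_{j-1}-r_ju_{j+1}
 +Mm_j\sum_{n\in\mathcal N,\,n>j}r_{p_n}u_{p_n},
 \qquad
 \phi_{p_n}=-Mr_{p_n}\sum_{j=0}^{n-1}m_ju_j.
\end{equation}
The term $r_{j-1}u_{j-1}$ is absent when $j=0$. The next lemma contains all
that we need about the dynamics.

\begin{lemma}\label{lem:reduction}
For all $t>0$ we have $c/(1+t)\le Z_t\le C$, and
\begin{equation}\label{eq:budget}
 \sum_iv_iu_i(t)+\frac1t\sum_i\sigma_iu_i(t)^2\le\log(1+t)+C,
 \qquad
 \int_Oe^{-\Phi_t}d\mu_0\le C\Bigl(\frac1t+h\Bigr).
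\end{equation}
If $x_i\ge h$, then $|F_i(0)-\ell_i|\le C$, $F_i(t)\ge-\log Z_t\ge-C$, and
\begin{equation}\label{eq:mass}
 c\,\frac{e^{-F_i}}{Z_t}\le\dot u_i\le\nu^t(B_i)\le C\,\frac{e^{-F_i}}{Z_t}.
\end{equation}
Moreover, in this case
\begin{equation}\label{eq:F}
 F_i(t)=F_i(0)+v_it+\phi_i(t)+g_i(t),
\end{equation}
where $g_i(0)=0$, $\sigma_i\dot u_i\le\dot g_i\le100\sigma_i$, and
$\Delta g_i\le C\sigma_i\Delta u_i+C$ on every interval.
\end{lemma}

In particular, the only term that can decrease the depth of rung $j$ is
$-r_ju_{j+1}$.

\subsection{Excursions from the equilibrium}

Each sufficiently small timer produces one excursion, whatever happened before
it. Fix $n\in\mathcal N$, suppose that $h\le x_{n+1}$, and put
\[
 p=p_n,\qquad\Lambda=\ell_n,\qquad T=\Lambda^2/r_n,\qquad
 \tau_n=\epsilon\Lambda/r_p.
\]
From now on, $n$ exceeds a threshold depending only on
$\theta,\kappa,\lambda$, and $o(1)$ refers to $n\to\infty$, uniformly in $h$ and
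$\mu_0$. We first show that at time $\tau_n$ the depth of each rung $j<n$ is
comparable to $m_j\Lambda$.

\begin{lemma}\label{lem:depth}
For $0\le j<n$,
\[
 \sup_{t\le T}F_j(t)\le3Mm_j\Lambda,
 \qquad
 F_j(\tau_n)\ge\tfrac32\,q\,m_j\Lambda.
\]
\end{lemma}

These depths set the pace of the climb. The population stays on rung $j$ for a
time of order $\Lambda/r_j$. During this time the symmetric kernel adds only
$O(\Lambda\sigma_j/r_j)$ to its depth, and these losses have a small sum by
\eqref{eq:small}.

\begin{proposition}\label{prop:excursion}
There is an interval $I\subset[q\Lambda/r_n,\,3\Lambda/r_n]$ of length at least
$q\Lambda/2$ on which
\[
 \nu^t\bigl([3/8,3/4]\bigr)=1-o(1),\qquad\mu^t\bigl([3/8,3/4]\bigr)=1-o(1).
\]
\end{proposition}

\section{Mesh-Independent Estimates}\label{sec:upper}

We now return to a compact set $\Omega\subset\mathbb R^d$ and show that the
example is extremal in two further respects. The initialization enters through
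the following condition.

\begin{assumption}[Lower mass bound]\label{ass:mass}
There is $c_0>0$ such that $\mu_0(\{y:|y-x|\le r\})\ge c_0r^d$ for all
$x\in\Omega$ and $r\in(0,1]$.
\end{assumption}

Every $\mu_0\in\cP_{h,\kappa}$ satisfies this condition with $d=1$ and
$c_0=1/(2\kappa)$, on $\Omega=X_h$ if $h>0$ and on $\Omega=[0,1]$ if $h=0$.

\begin{proposition}\label{prop:sum}
Suppose Assumptions~\ref{ass:lip},~\ref{ass:mono}, and~\ref{ass:mass} hold, and
let $\lambda$ be admissible. Then
\[
 \sum_{k=0}^KW_1(\mu_k,\mu^*)^2\le C\log(K+2)\qquad\forall K\ge0,
\]
where $C$ depends only on $d,c_0,D_\Omega,\alpha,L_m,L_x,\lambda$.
\end{proposition}

Item~1 of Theorem~\ref{thm:main} shows that the order $\log K$ is attained. To
control each single iterate, we restrict the antisymmetric part. For a pairwise
cost satisfying Assumption~\ref{ass:mono}, the formula
\[
 \|\xi\|_S^2=\iint S(x,y)\,\xi(dx)\,\xi(dy)
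\]
defines an inner-product norm on signed measures of total mass zero, and
$\|\mu-\nu\|_S^2\ge\alpha W_1(\mu,\nu)^2$.

\begin{assumption}[Sector condition]\label{ass:sector}
The cost is pairwise, and there is $a\ge0$ such that, for all signed measures
$\xi,\xi'$ of total mass zero,
\[
 \Bigl|\iint A(x,y)\,\xi'(dx)\,\xi(dy)\Bigr|\le a\|\xi\|_S\|\xi'\|_S.
\]
\end{assumption}

\begin{thm}\label{thm:sector}
Suppose Assumptions~\ref{ass:lip},~\ref{ass:mono},~\ref{ass:mass},
and~\ref{ass:sector} hold, and let $\lambda$ be admissible. Then
\[
 W_1(\mu_K,\mu^*)^2\le C\,\frac{\log(K+2)}{(K+2)^{1/(1+a^2)}}
 \qquad\forall K\ge0,
\]
where $C$ depends only on $d,c_0,D_\Omega,\alpha,L_m,L_x,\lambda$.
\end{thm}

Assumption~\ref{ass:sector} holds with $a=L_A/\alpha$ if
\begin{equation}\label{eq:mixed}
 |A(x,y)-A(x',y)-A(x,y')+A(x',y')|\le L_A|x-x'|\,|y-y'|.
\end{equation}
To see this, write $\xi$ and $\xi'$ as multiples of differences of probability
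measures, and integrate \eqref{eq:mixed} against the product of two optimal
couplings. On $[0,1]^2$, inequality \eqref{eq:mixed} holds if $\nabla A$ is
$L_A$-Lipschitz. Applying Theorem~\ref{thm:sector} on $X_h$ or on $[0,1]$, and
adding the discretization error recalled in Section~\ref{sec:setting}, we obtain
the counterpart of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:smooth}
Let $J$ be a pairwise cost on $[0,1]$ satisfying Assumptions~\ref{ass:lip}
and~\ref{ass:mono}, and suppose that $\nabla A$ is $L_A$-Lipschitz. Let
$\lambda$ be admissible and $\mu_0\in\cP_{h,\kappa}$, with $h$ dyadic or zero.
Then, with $a=L_A/\alpha$ and $C$ independent of $h$ and $K$,
\[
 W_1(\mu_K,\mu^*)\le
 C\,\frac{\sqrt{\log(K+2)}}{(K+2)^{1/(2+2a^2)}}+\sqrt{\frac{L_xh}{\alpha}}.
\]
\end{corollary}

When $A=0$, the last iterate therefore attains the rate $K^{-1/2}$, up to a
logarithm, that \cite[Theorem~4.2]{BEVZ} gives for the best and the averaged
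iterate.

\begin{rmk}
The number of iterations that Theorem~\ref{thm:sector} requires for a fixed
accuracy grows faster than any power of $a$. No fixed power would suffice. On
$X_h$, the kernel in \eqref{eq:cost} satisfies \eqref{eq:mixed} with
$L_A=h^{\theta-1}$, so one can take $a=h^{\theta-1}/\alpha$. By
Theorem~\ref{thm:main}, an error of at least $1/3$ still occurs after
$(\alpha a)^{(1+\theta)/(1-\theta)}$ iterations. Here $\alpha$ does not depend
on $h$, and the exponent can be made arbitrarily large.
\end{rmk}

\appendix

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:cost}}
\begin{proof}
Take $\ell$ so large that $16e^{-\ell}\le1/200$. Then $\sigma_*\le1/200$ and
$x_s\ge e^{-\ell_s}\ge r_s\ge\sigma_s$.

\emph{Item 1.} We have $x_{s+1/2}/x_s\le2e^{-(\sqrt\rho-1)\ell}$, and
\[
 \frac{\sigma_j}{r_j}=e^{-(\beta-\gamma)\ell_j},\qquad
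 m_j=e^{\gamma(\rho-1)\ell_j}.
\]
Since $0<\beta-\gamma<\gamma(\rho-1)$, the separation of the $x_s$ and
\eqref{eq:small} hold for large $\ell$. Next, $m_j$ is increasing, so
\begin{equation}\label{eq:coefficient}
 r_{p_n}m_j\le r_{p_n}m_{n-1}=e^{-\gamma\chi\ell_n}\qquad(j<n).
\end{equation}
By scaling,
$\|f_i\wedge f_{i'}\|_{C^{1,\theta}}\le C_fe^{(1+\theta)\max\{\ell_i,\ell_{i'}\}}$,
with $C_f$ depending only on $f$. Hence
\[
 \|A\|_{C^{1,\theta}}\le
 C_f\sum_{j\ge0}e^{-(\gamma-(1+\theta)\rho)\ell_j}
 +C_f\sum_{n\in\mathcal N}n\,e^{-(\gamma\chi-1-\theta)\ell_n}.
\]
By \eqref{eq:rho}, both series converge, and their sums tend to zero as
$\ell\to\infty$.

\emph{Item 3.} The kernels $S$ and $A$ are $\frac1{100}$-Lipschitz in each
variable and vanish when either variable is zero. The function $V$ is
nonnegative and $1$-Lipschitz, with $V(0)=0$. This gives the first two
assertions. For $x\in B_i$ we have $v_i+\dist(x,Y_i)\le2x_i$, while every other
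$Y_{i'}$ is at distance more than $2x_i$ from $x$. This gives the formula for
$V$. For $x\in O$ we have $\dist(x,Y_i)\ge x/11$ for every $i$, and so
$J(\mu,x)\ge x/11-x/50\ge x/20$.

\emph{Item 2.} Assumption~\ref{ass:lip} follows from the Lipschitz bounds above.
For monotonicity, observe that
\[
 S(x,y)=\sigma_*\int_0^1\mathbf 1_{(s,3s]}(x)\,\mathbf 1_{(s,3s]}(y)\,
 \beta s^{\beta-1}ds.
\]
Let $\xi=\mu-\nu$, regarded as a measure on $\mathbb R$. Since
$\xi((s,1])=\sum_{k\ge0}\xi((3^ks,3^{k+1}s])$ for $s>0$, a change of variables
and the Cauchy--Schwarz inequality give
\[
 W_1(\mu,\nu)=\int_0^1|\xi((s,1])|\,ds
 \le\frac32\int_0^1|\xi((s,3s])|\,ds
 \le\frac32\left(\frac{\iint S\,d\xi\,d\xi}{\sigma_*\beta(2-\beta)}\right)^{1/2}.
\]
This is Assumption~\ref{ass:mono}. Finally, $J(\delta_0,\cdot)=V$ is minimal at
$0$, so $\delta_0$ is the MFE on every compact subset containing $0$.

\emph{Item 4.} By the choice of $x_i$, we have
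$\sigma_i\le\sigma_*x_i^\beta\le4\sigma_i$. On $B_i\times B_i$,
$S\ge\sigma_*(3^\beta-2^\beta)x_i^\beta\ge\sigma_i$. For $x\in Y_i$,
$S(x,y)\le25\sigma_*x_i^\beta$, and $S(x,y)=0$ unless $x/3<y<3x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduction}}
\begin{proof}
We have $\Phi_t(x)\le2tx$ and $\mu_0([0,1/(1+t)])\ge c/(1+t)$, so
$Z_t\ge c/(1+t)$. Let $t=K\lambda$, and sum \eqref{eq:onestep} over $k<K$ with
$\eta=\mu_K$. This gives
\[
 \int_0^t\langle J(\nu^s,\cdot),\nu^s\rangle\,ds
 \le\langle\Phi_t,\mu_K\rangle+\KL(\mu_K\|\mu_0)=-\log Z_t.
\]
Since $J$ is bounded, the same inequality holds for every $t$ up to an additive
constant. The kernel $A$ cancels in the integrand, and $V,S\ge0$. By items~3
and~4 of Lemma~\ref{lem:cost}, the integrand is at least
$\sum_i(v_i\dot u_i+\sigma_i\dot u_i^2)\ge0$. This yields $Z_t\le C$ and, by the
Cauchy--Schwarz inequality in time, the first estimate in \eqref{eq:budget}. The
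second follows from $\Phi_t(x)\ge tx/20$ on $O$.

Now let $x_i\ge h$. Then $cx_i\le\mu_0(Y_i)\le Cx_i$, which gives the estimate
for $F_i(0)$. The bound $F_i\ge-\log Z_t$ is immediate. For $0\le z\le x_i$,
item~3 of Lemma~\ref{lem:cost} gives
\[
 J(\nu,4x_i-z)-J(\nu,4x_i+z)\ge z-\frac{2z}{50}\ge0,
\]
and likewise $J(\nu,5x_i+z)\ge J(\nu,5x_i-z)$. Thus reflection in the endpoints
of $Y_i$ maps each of the two parts of $B_i\setminus Y_i$ into $Y_i$ without
increasing $\Phi_t$. These reflections preserve $\mathfrak m_h$ on the sets
concerned, because $x_i$ is a multiple of $h$ when $h>0$. Therefore
\[
 \int_{B_i}e^{-\Phi_t}d\mu_0\le3\kappa^2e^{-F_i(t)}.
\]
Together with \eqref{eq:comparable} and
$\mathbf 1_{Y_i}\le f_i\le\mathbf 1_{B_i}$, this proves \eqref{eq:mass}.

For almost every $t$, we have
$\dot F_i=\langle J(\nu^t,\cdot),\mu^t(\cdot\,|\,Y_i)\rangle$. On $Y_i$ we have
$V=v_i$ and $f_i=1$, and all other $f_{i'}$ vanish. Hence \eqref{eq:F} holds
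with
\[
 \dot g_i=\iint S(x,y)\,\mu^t(dx\,|\,Y_i)\,\nu^t(dy),
 \qquad
 \sigma_i\dot u_i\le\dot g_i\le100\,\sigma_i\,\nu^t([x_i,15x_i]).
\]
The set $[x_i,15x_i]\cap[0,1]$ is contained in $B_i\cup O$. By \eqref{eq:mass},
$\nu^t(B_i)\le C\dot u_i$. Moreover,
\[
 \int_0^\infty\nu^t\bigl(O\cap[x_i,15x_i]\bigr)\,dt
 \le C\int_0^\infty(1+t)\,x_i\,e^{-tx_i/20}\,dt\le\frac C{x_i}.
\]
Since $\sigma_i\le x_i$, the bound on $\Delta g_i$ follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:depth}}

We first record some estimates that are also used in the next subsection. We
have $n=O(\log\Lambda)$, and $x_{n+s}$ is comparable to $e^{-\rho^s\Lambda}$.
Since $T=\Lambda^2e^{\gamma\Lambda}$ and $\gamma<2$,
Lemma~\ref{lem:reduction} gives, for $t\le T$,
\begin{equation}\label{eq:apriori}
 Z_t\ge e^{-2\Lambda},\qquad
 \sum_{n'\in\mathcal N}r_{p_{n'}}u_{p_{n'}}(t)\le2\Lambda,\qquad
 \sigma_iu_i(t)^2\le2\Lambda t.
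\end{equation}
Call a cell $i\le n$ \emph{dormant} at time $t\le T$ if $F_i(t)\ge5\Lambda$. By
\eqref{eq:mass} and \eqref{eq:apriori}, a dormant cell satisfies
$\nu^t(B_i)\le Ce^{-3\Lambda}$. Consequently,
\begin{equation}\label{eq:dormant}
 \Delta u_i\le e^{-\Lambda}
 \quad\text{on every subinterval of $[0,T]$ on which $i$ is dormant.}
\end{equation}
The later timers have a negligible effect before time $T$. Indeed,
\eqref{eq:coefficient} and $\rho^4\chi>1$ give
\begin{equation}\label{eq:future}
 T\sum_{n'\in\mathcal N,\,n'>n}\ \sum_{j<n'}Mr_{p_{n'}}m_j=o(1).
\end{equation}

Finally, let $i\in\{n-1,n+1\}$ and $t\le\min\{T,1/r_i\}$. The cells that meet
$[0,6x_i]$ are the rungs $j\ge i$, for which $\phi_j\ge-r_jt\ge-1$, and later
timers, to which \eqref{eq:future} applies. Since $V,S\ge0$, we have
$\Phi_t\ge-1$ on $[0,6x_i]$. Therefore
\begin{equation}\label{eq:fine}
 \nu^t([0,6x_i])\le Cx_i/Z_t.
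\end{equation}
This applies with $i=n-1$ for $t\le\tau_n$, and with $i=n+1$ for $t\le T$.

\begin{proof}
\emph{Step 1: the upper bound.} By \eqref{eq:small}, $Mm_j\ge6$ for all
$j\ge0$. We may therefore assume that $F_j(t)>5\Lambda$. Since
$F_j(0)\le\Lambda+C$, there is a last time $s<t$ with $F_j(s)=5\Lambda$, and
rung $j$ is dormant on $[s,t]$. If $j\ge1$, then \eqref{eq:F} and
\eqref{eq:dormant} give
\[
 F_{j-1}(t')\ge-C+\sigma_{j-1}\bigl(u_{j-1}(t')-u_{j-1}(s)\bigr),
 \qquad s\le t'\le t.
\]
Thus rung $j-1$ is dormant once $u_{j-1}$ has increased by
$6\Lambda/\sigma_{j-1}$. It follows that
$\Delta u_{j-1}\le7\Lambda/\sigma_{j-1}$ on $[s,t]$. Also $\Delta g_j\le C$ on
this interval. By \eqref{eq:F}, \eqref{eq:apriori}, and \eqref{eq:small},
\[
 F_j(t)\le5\Lambda+7\Lambda\frac{r_{j-1}}{\sigma_{j-1}}+2Mm_j\Lambda+C
 \le3Mm_j\Lambda.
\]
For $j=0$ the same bound holds, with the second term omitted.

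\emph{Step 2: the timer holds the population.} We claim that
$u_p(\tau_n)=(1-o(1))\tau_n$. For $t\le\tau_n$, we have $\phi_p\le0$ and
$\sigma_p\tau_n=o(1)$. Hence
\[
 F_p(t)\le\ell_p+\epsilon\Lambda+C=\ell_{n-1}-\epsilon\Lambda+C,
 \qquad\text{and so}\qquad
 Z_t\ge c\,x_{n-1}e^{\epsilon\Lambda}.
\]
By \eqref{eq:fine} and \eqref{eq:budget},
\[
 \nu^t\bigl(O\cup[0,6x_{n-1}]\bigr)\le Ce^{-\epsilon\Lambda},
 \qquad 1/x_{n-1}\le t\le\tau_n.
\]
Here $1/x_{n-1}=o(\tau_n)$, because $\gamma>\sqrt\rho$. For each of the $O(n)$
cells $i\le n-2$, \eqref{eq:apriori} gives
\[
 \frac{u_i(\tau_n)}{\tau_n}\le\sqrt{\frac{2r_p}{\epsilon\sigma_{n-2}}}
 \le Ce^{-c\Lambda},
\]
because $\beta<\gamma\sqrt\rho$. The claim follows by integrating
$1\le f_p+\sum_{i\le n-2}f_i+\mathbf 1_{O\cup[0,6x_{n-1}]}$ against
$\nu^t(dx)\,dt$.

\emph{Step 3: the lower bound.} Put $b=r_pu_p$, so that
$b(\tau_n)\ge\frac34\epsilon\Lambda$. Let $s_n=0$. For $j=n-1,\dots,0$, let
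$s_j$ be the first time at which
\[
 b(s_j)=b(s_{j+1})+\frac{6\Lambda}{Mm_j}.
\]
By \eqref{eq:small}, these times exist and satisfy $s_0\le\tau_n$ and
$b(s_0)\le\epsilon\Lambda/8$. We show by downward induction that
\begin{equation}\label{eq:push}
 F_j(t)\ge-C+Mm_j\bigl(b(t)-b(s_{j+1})\bigr),\qquad s_{j+1}\le t\le\tau_n.
\end{equation}
Since $F_j(s_{j+1})\ge-C$ by Lemma~\ref{lem:reduction}, it is enough to check
that $r_j\Delta u_{j+1}\le1$ on $[s_{j+1},\tau_n]$. For $j=n-1$, this holds
because $r_{n-1}\tau_n=o(1)$. For $j<n-1$, estimate \eqref{eq:push} for rung
$j+1$ shows that this rung is dormant on $[s_{j+1},\tau_n]$, and
\eqref{eq:dormant} applies. The constant in \eqref{eq:push} is the same at every
step. Taking $t=\tau_n$, we obtain
\[
 F_j(\tau_n)\ge\tfrac58\epsilon Mm_j\Lambda-C
 \ge\tfrac12\epsilon Mm_j\Lambda=\tfrac32qm_j\Lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:excursion}}
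\begin{proof}
Let $O_n=O\cup[0,6x_{n+1}]$. Then
\begin{equation}\label{eq:cover}
 1\le\mathbf 1_{O_n}+\sum_{i\le n}f_i\qquad\text{on }[0,1],
\end{equation}
where the sum includes rungs and timers. Since $\gamma>\rho^{5/2}$, we have
$1/\tau_n\le e^{-\rho\Lambda}$. By \eqref{eq:budget}, \eqref{eq:fine}, and
$h\le x_{n+1}$, it follows that $\nu^t(O_n)\le Ce^{-\rho\Lambda}/Z_t$ on
$[\tau_n,T]$. As $q<\rho-1$,
\begin{equation}\label{eq:rest}
 \nu^t(O_n)=o(1)\quad\text{whenever }t\in[\tau_n,T]
 \text{ and }Z_t\ge e^{-(1+q)\Lambda}.
\end{equation}

\emph{Step 1: the order of activation.} By \eqref{eq:small}, $qm_j\ge10^5$. In
particular, Lemma~\ref{lem:depth} gives $F_j(\tau_n)>6\Lambda$ for $j<n$. Define
\[
\begin{aligned}
 \tau_j&=\inf\{t\in[\tau_n,T]:F_j(t)\le5\Lambda\},\qquad0\le j<n,\\
 \tau_{-1}&=\inf\{t\in[\tau_0,T]:r_0(u_0(t)-u_0(\tau_0))\ge q\Lambda\},
\end{aligned}
\]
with $\inf\emptyset=T$. For $1\le j\le n$ and $t\ge\tau_n$,
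\begin{equation}\label{eq:descent}
 F_{j-1}(t)\ge\tfrac32qm_{j-1}\Lambda-r_{j-1}\bigl(u_j(t)-u_j(\tau_n)\bigr).
\end{equation}
For $j<n$, rung $j$ is dormant on $[\tau_n,\tau_j]$. Hence \eqref{eq:dormant} and
\eqref{eq:descent} show that
$\tau_n\le\tau_{n-1}\le\dots\le\tau_0\le\tau_{-1}$.

We claim that, for $0\le j\le n$,
\begin{equation}\label{eq:occupation}
\begin{aligned}
 r_j\bigl(u_j(\tau_{j-1})-u_j(\tau_j)\bigr)&\le5M\Lambda,\\
 r_j\bigl(u_j(\tau_{j-1})-u_j(\tau_j)\bigr)&\ge q\Lambda
 \qquad\text{if }\tau_{j-1}<T.
\end{aligned}
\end{equation}
For $j=0$ this follows from the definition of $\tau_{-1}$. Let $j\ge1$, and
recall that $m_{j-1}/r_{j-1}=1/r_j$. If $\tau_{j-1}<T$, then
$F_{j-1}(\tau_{j-1})=5\Lambda$, and the lower bound follows from
\eqref{eq:descent} and \eqref{eq:dormant}. For the upper bound, note that all
rungs with index less than $j$ are dormant on $[\tau_n,\tau_{j-1}]$. On this
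interval, \eqref{eq:F}, \eqref{eq:apriori}, and Lemma~\ref{lem:depth} give
\[
 5\Lambda\le F_{j-1}(\tau_{j-1})
 \le3Mm_{j-1}\Lambda+2Mm_{j-1}\Lambda+C-r_{j-1}\Delta u_j.
\]
This proves \eqref{eq:occupation}.

\emph{Step 2: the first activation.} For $t\in[\tau_n,\tau_{n-1}]$, we have
$r_{n-1}u_{n-1}(t)\le r_{n-1}\tau_n+e^{-\Lambda}=o(1)$. Only later timers act on
rung $n$, and $\sigma_nT=o(1)$. Thus \eqref{eq:F} and \eqref{eq:future} give
\begin{equation}\label{eq:start}
 F_n(t)\le\Lambda+C,\qquad\tau_n\le t\le\tau_{n-1}.
\end{equation}
By \eqref{eq:cover} and \eqref{eq:rest}, $\sum_{i\le n}\dot u_i\ge1/2$ on this
interval. The rungs $j<n$ are dormant there. By \eqref{eq:apriori}, the timers
$i\le p$ have total occupation time at most $2\Lambda/r_p$. Therefore
\[
 \tfrac12(\tau_{n-1}-\tau_n)\le\frac{5M\Lambda}{r_n}+\frac{2\Lambda}{r_p}
 +ne^{-\Lambda}.
\]
Since $r_p/r_n\to\infty$, this gives $\tau_{n-1}\le2\Lambda/r_n<T$. The lower
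bound in \eqref{eq:occupation} now applies with $j=n$, and we conclude that
\begin{equation}\label{eq:ignition}
 \tau_n+\frac{q\Lambda}{r_n}\le\tau_{n-1}\le\frac{2\Lambda}{r_n}.
\end{equation}

\emph{Step 3: the timers are inactive during the climb.} Put
$T'=\min\{T,\tau_{n-2}+M\Lambda/r_{n-1}\}$, and let $t\in[\tau_{n-1},T']$. Up to
time $\tau_{n-2}$ we use \eqref{eq:dormant} and \eqref{eq:occupation}, and
afterwards we use $\sum_j\dot u_j\le1$. This gives
\[
 \sum_{j=0}^{n-1}\bigl(u_j(t)-u_j(\tau_n)\bigr)\le\frac{7M\Lambda}{r_{n-1}}.
\]
For every timer $i\le p$, it follows from \eqref{eq:phi}, \eqref{eq:F}, and
\eqref{eq:ignition} that
\[
 F_i(t)\ge-C+r_i\left(t-\tau_n-Mm_{n-1}\frac{7M\Lambda}{r_{n-1}}\right)
 \ge-C+\frac{r_p}{r_n}(q-7M^2)\Lambda.
\]
Since $q=100M^2/3$ and $r_p/r_n\to\infty$, these timers are dormant on
$[\tau_{n-1},T']$. Now $m_{n-1}=e^{\gamma(1-1/\rho)\Lambda}$, and
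$\gamma(1-1/\rho)<1$ because $\rho^5<2$. By \eqref{eq:dormant} and
\eqref{eq:future}, the timer term in $\phi_j$ therefore changes by $o(1)$ on
$[\tau_{n-1},T']$, uniformly in $j\le n$.

\emph{Step 4: the climb.} Put $H_i=F_i(\tau_{i-1})$ for $0\le i\le n$. By
\eqref{eq:start}, $H_n\le\Lambda+C$. Define
\[
 w_j=1+1000\Lambda\Bigl(\frac{\sigma_j}{r_j}+\frac1{m_j}\Bigr),
 \qquad e_j=3w_j+C_0,
\]
where $C_0\ge1$ is a constant determined below by \eqref{eq:mass} alone. By
\eqref{eq:small} and $n=o(\Lambda)$,
\begin{equation}\label{eq:errors}
 \sum_{j=0}^{n-1}e_j\le q\Lambda/8.
\end{equation}
We prove by downward induction on $j=n-1,\dots,0$ that
\begin{equation}\label{eq:induction}
 \tau_{j-1}-\tau_j<\frac{10\Lambda}{r_j},\qquad
 H_j\le H_{j+1}+e_j,\qquad
 F_{j+1}(\tau_{j-1})\ge H_{j+1}+\tfrac78q\Lambda.
\end{equation}
Assume this for all indices between $j+1$ and $n-1$, and let
\[
 I_j=\bigl[\tau_j,\ \min\{\tau_{j-1},\tau_j+10\Lambda/r_j\}\bigr].
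\]
Since $m_i\ge2$, we have $\sum_{k=0}^i1/r_k\le2/r_i$. By \eqref{eq:ignition} and
the induction hypothesis, the right endpoint of $I_j$ is at most
$3\Lambda/r_n<T$. It is also at most $\tau_{n-2}+20\Lambda/r_{n-2}$. Hence
$I_j\subset[\tau_{n-1},T']$, and $F_j(\tau_j)=5\Lambda$.

For $t\in I_j$, set
\[
 P(t)=r_j\bigl(u_{j+1}(t)-u_{j+1}(\tau_j)\bigr),\qquad
 Q(t)=r_j\bigl(u_j(t)-u_j(\tau_j)\bigr).
\]
All rungs with index less than $j$ are dormant on $I_j$. Using Step~3, the
bounds $0\le\dot g_i\le100\sigma_i$ and $\dot u_{j+2}\le1$, and
$|I_j|\le10\Lambda/r_j$ in \eqref{eq:F}, we obtain
\begin{equation}\label{eq:pair}
 |F_j-(5\Lambda-P)|\le w_j,\qquad|F_{j+1}-(H_{j+1}+Q)|\le w_j
 \qquad\text{on }I_j.
\end{equation}
By \eqref{eq:mass}, $\dot Q\le Ce^{F_{j+1}-F_j}\dot P$. Therefore
\[
 e^{-Q}\dot Q\le Ce^{2w_j+H_{j+1}-5\Lambda}\,e^P\dot P.
\]
Integrating from $\tau_j$ and using \eqref{eq:pair} again gives
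\[
 1-e^{-Q(t)}\le Ce^{2w_j+H_{j+1}-5\Lambda+P(t)}\le Ce^{3w_j+H_{j+1}-F_j(t)}.
\]
With $C_0$ chosen in terms of this constant, we conclude that
\begin{equation}\label{eq:handover}
 Q(t)\ge1\quad\Longrightarrow\quad F_j(t)\le H_{j+1}+e_j.
\end{equation}
If instead $Q(t)\le1$, then \eqref{eq:pair} gives $F_{j+1}(t)\le H_{j+1}+e_j$.
In both cases $-\log Z_t\le H_{j+1}+e_j$. The induction hypothesis and
\eqref{eq:errors} then yield
\begin{equation}\label{eq:leader}
 -\log Z_t\le H_i+q\Lambda/8\qquad\text{for }t\in I_j,\quad j+1\le i\le n.
\end{equation}
Taking $i=n$ shows that \eqref{eq:rest} applies on $I_j$.

Consider next a rung $i$ with $j+2\le i\le n$. By the induction hypothesis,
$F_i(\tau_{i-2})\ge H_i+\frac78q\Lambda$. Its depth decreases at rate at most
$r_i$, and $t-\tau_{i-2}\le20\Lambda/r_{i-2}$ for $t\in I_j$. The total decrease
is thus at most $20\Lambda/m_{i-1}\le q\Lambda/8$. By \eqref{eq:leader} and
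\eqref{eq:mass},
\[
 \nu^t(B_i)\le Ce^{-q\Lambda/2}\qquad\text{on }I_j.
\]
The rungs with index less than $j$ and the timers $i\le p$ are dormant. Since
there are only $O(n)$ cells in \eqref{eq:cover}, we obtain
\begin{equation}\label{eq:two}
 \dot u_j+\dot u_{j+1}\ge1-o(1)\qquad\text{on }I_j,
\end{equation}
uniformly in $j$.

On $I_j$, we have $P\le6\Lambda$ by \eqref{eq:pair} and $F_j\ge-C$, and
$Q\le5M\Lambda\le\Lambda$ by \eqref{eq:occupation}. Integrating \eqref{eq:two}
gives $|I_j|\le(7+o(1))\Lambda/r_j$. Therefore $I_j=[\tau_j,\tau_{j-1}]$, which
proves the first statement in \eqref{eq:induction} and shows that
$\tau_{j-1}<T$. Now \eqref{eq:occupation} gives
$Q(\tau_{j-1})\ge q\Lambda\ge1$. The other two statements follow from
\eqref{eq:handover} and \eqref{eq:pair}. The induction is complete.

\emph{Step 5: conclusion.} Take $j=0$ in Step~4, and let
$I=\{t\in I_0:Q(t)\ge q\Lambda/2\}$. Since $Q(\tau_{-1})=q\Lambda$ and
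$0\le\dot Q\le1$, this is an interval of length at least $q\Lambda/2$. It lies
in $[q\Lambda/r_n,3\Lambda/r_n]$. On $I$, \eqref{eq:pair} gives
$F_1\ge H_1+\frac38q\Lambda$. Hence $\nu^t(B_1)\le Ce^{-q\Lambda/4}$ by
\eqref{eq:leader} and \eqref{eq:mass}. It follows from \eqref{eq:two} that
$\nu^t(B_0)=1-o(1)$, where $B_0=[3/8,3/4]$. Applying \eqref{eq:comparable} to
the complement of $B_0$ gives the same statement for $\mu^t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
We use the cost \eqref{eq:cost}, whose structural properties are given by
Lemma~\ref{lem:cost}. Recall that $W_1(\mu,\delta_0)=\int x\,\mu(dx)$. By
Proposition~\ref{prop:excursion}, for every large $n\in\mathcal N$ with
$h\le x_{n+1}$, there are at least $c\ell_n$ integers $k$ such that
\[
 \frac{q\ell_n}{r_n}\le k\lambda\le\frac{3\ell_n}{r_n},\qquad
 W_1(\mu_k,\delta_0)\ge\frac13,\qquad W_1(\nu_k,\delta_0)\ge\frac13.
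\]

For item~1, let $h=0$, let $K$ be large, and take the largest $n\in\mathcal N$
with $3\ell_n/r_n\le K\lambda$. Then $K\lambda<3\ell_{n+4}/r_{n+4}$. Hence
$\log K\le C\ell_n$, and the claim follows.

For item~2, let $h$ be small, and take the largest $n\in\mathcal N$ with
$x_{n+1}\ge h$. Then $x_{n+5}<h$, so $\ell_n\ge\rho^{-5}\log(1/h)-C$. The
integers above therefore satisfy $k\ge c\,h^{-\gamma\rho^{-5}}$. By
\eqref{eq:rho}, this exceeds $h^{-1-\theta}$ when $h$ is small enough.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}

In this appendix, $C$ depends only on $d,c_0,D_\Omega,\alpha,L_m,L_x,\lambda$.
Put $\mathcal E(\mu)=\langle J(\mu,\cdot),\mu-\mu^*\rangle$. By \eqref{eq:VI}
and Assumption~\ref{ass:mono}, $\mathcal E(\mu)\ge\alpha W_1(\mu,\mu^*)^2$. The
triangle inequality and Pinsker's inequality give
\begin{equation}\label{eq:triangle}
 W_1(\mu_k,\mu^*)^2\le2W_1(\nu_k,\mu^*)^2+D_\Omega^2\KL(\nu_k\|\mu_k).
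\end{equation}

\subsection{Proof of Proposition~\ref{prop:sum}}
\begin{proof}
Let $r=1/(K+1)$, let $B(x,r)$ denote the closed ball, and set
\[
 \eta=\int_\Omega\mu_0\bigl(\cdot\,|\,B(x,r)\bigr)\,\mu^*(dx).
\]
Then $W_1(\eta,\mu^*)\le r$, and $d\eta/d\mu_0\le1/(c_0r^d)$ by
Assumption~\ref{ass:mass}. Assumption~\ref{ass:lip} gives
$\mathcal E(\nu_k)\le\langle J(\nu_k,\cdot),\nu_k-\eta\rangle+L_xr$. Summing
\eqref{eq:onestep}, we obtain
\begin{equation}\label{eq:total}
 \sum_{k=0}^K\bigl(\lambda\mathcal E(\nu_k)+\omega\KL(\nu_k\|\mu_k)\bigr)
 \le\log\frac{(K+1)^d}{c_0}+\lambda L_x\le C\log(K+2).
\end{equation}
The result follows from \eqref{eq:triangle}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sector}}
\begin{proof}
Put $R=1+a^2$ and
\[
 \mathcal F(\mu)=\langle J(\mu^*,\cdot),\mu-\mu^*\rangle
 +\tfrac12\|\mu-\mu^*\|_S^2.
\]
The first term is nonnegative by \eqref{eq:VI}. Hence
$\frac\alpha2W_1(\mu,\mu^*)^2\le\mathcal F(\mu)\le\mathcal E(\mu)$.

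Let $\xi=\mu-\mu^*$ and $\xi'=\eta-\mu^*$. Write $\xi'=b\xi+\zeta$, with $\zeta$
orthogonal to $\xi$ for the inner product of $\|\cdot\|_S$. Antisymmetry and
Assumption~\ref{ass:sector} give
\[
\begin{aligned}
 \iint(S+A)(x,y)\,\xi'(dx)\,\xi(dy)
 &\le\|\xi\|_S\bigl(|b|\,\|\xi\|_S+a\|\zeta\|_S\bigr)\\
 &\le\sqrt R\,\|\xi\|_S\|\xi'\|_S
 \le\tfrac12\|\xi\|_S^2+\tfrac R2\|\xi'\|_S^2.
\end{aligned}
\]
Therefore
\begin{equation}\label{eq:threepoint}
\begin{aligned}
 \langle J(\mu,\cdot),\mu-\eta\rangle
 &=\langle J(\mu^*,\cdot),\xi-\xi'\rangle+\|\xi\|_S^2
 -\iint(S+A)(x,y)\,\xi'(dx)\,\xi(dy)\\
 &\ge\mathcal F(\mu)-R\,\mathcal F(\eta).
\end{aligned}
\end{equation}

Fix $K$, and define
\[
 E_k=\lambda\mathcal F(\nu_k)+\omega\KL(\nu_k\|\mu_k),
 \qquad
 \Sigma_m=\sum_{k=K-m+1}^KE_k\quad(1\le m\le K+1).
\]
Let $m_*=\lceil1/\omega\rceil$, let $m_*<m\le K+1$, and put $s=K-m+1$. Sum
\eqref{eq:onestep} over $k=s,\dots,K$ with $\eta=\nu_s$, and apply
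\eqref{eq:threepoint}. This gives
\[
 \Sigma_m\le\KL(\nu_s\|\mu_s)+Rm\lambda\mathcal F(\nu_s)\le RmE_s.
\]
Since $E_s=\Sigma_m-\Sigma_{m-1}$, we obtain
$\Sigma_{m-1}\le(1-\frac1{Rm})\Sigma_m$. If $K+1>m_*$, iteration yields
\[
 E_K\le\Sigma_{m_*}
 \le\Sigma_{K+1}\exp\Bigl(-\frac1R\sum_{m=m_*+1}^{K+1}\frac1m\Bigr)
 \le\Sigma_{K+1}\Bigl(\frac{m_*+1}{K+2}\Bigr)^{1/R}.
\]
If $K+1\le m_*$, the resulting bound on $E_K$ is trivial. Finally,
$\Sigma_{K+1}\le C\log(K+2)$ by \eqref{eq:total}, and
$W_1(\mu_K,\mu^*)^2\le CE_K$ by \eqref{eq:triangle}.
\end{proof}

\end{document}
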